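\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\op}{o_{\mathrm{P}}}
\newcommand{\score}{\dot{\ell}}
\newcommand{\law}{\mathrm{P}^{(T)}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Local Asymptotic Normality\\ for Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
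\citet*{awz2025} established Local Asymptotic Normality (LAN) for multi-armed bandits with a unique optimal arm, by combining a general theorem on quadratic expansions of likelihood ratios with a central limit theorem for adaptive allocation. The present paper replaces both by the computation of one characteristic function. The proof is self-contained and rests on Taylor's theorem, a product with mean one, and L\'evy's continuity theorem. For logarithmically sampled suboptimal arms, the original statement needs two corrections. We make these and show that they cannot be avoided.
\end{abstract}

\section{Introduction}

A multi-armed bandit has arms $k\in[K]\equiv\{1,\dots,K\}$, $K>1$, whose reward distributions are indexed by a parameter $\theta$ in an open set $\Theta\subset\R^p$. In round $t=1,\dots,T$, an agent uses the data collected so far to pick an arm $A_t$, and receives a fresh draw $Y_t$ from the reward distribution of that arm.

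Suppose that one arm has a strictly larger mean than all others, and that the reward distributions are Differentiable in Quadratic Mean (DQM). Suppose also that each suboptimal arm is pulled asymptotically a constant multiple of $\log T$ times, or that each arm is pulled a constant fraction of the time. The main result of \citet*[Proposition~2]{awz2025}, henceforth AWZ, is that the model is then Locally Asymptotically Normal (LAN).

The proofs of this and related results that we know have two parts: the log-likelihood ratio is expanded first, and a central limit theorem is then applied to the linear term. AWZ take the first part from \citet{hallin2015} and the second from an extension of \citet{melfi2000} to $K$ arms. \citet{armstrong2022}, \citet{christensen2023}, and \citet{shen2026} pair a martingale version of Le Cam's expansion with a martingale central limit theorem. Another route orders the rewards by arm and applies the i.i.d.\ expansion, after which the random sample sizes have to be dealt with; see \citet{adusumilli2021}, and \citet[Lemma~7.13]{kundu2026}, who use Anscombe's theorem.

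We obtain both parts at once, from the joint characteristic function of the scores and of the log-likelihood ratio minus its linear term. For one pull this is a Taylor expansion of a bounded function. The pulls are then multiplied together. There is no law of large numbers for squared increments, no bound on the largest increment, and no maximal inequality. Nor do we invoke a central limit theorem or the i.i.d.\ LAN theorem. Beyond elementary facts on convergence of expectations, we use only L\'evy's theorem: random vectors converge in distribution to a given law if their characteristic functions converge pointwise to that of the law.

The ingredients are classical. Working with square roots of densities, and exploiting their unit norm, is Le Cam's device; see \citet{pollard1997} and \citet[Theorem~7.2]{vdv1998}. For independent data, transforms of likelihood ratios are a standard tool \citep{lecam1986}. The product with mean one goes back to \citet{wald1944}, and its truncation is the argument behind the principle of conditioning \citep{jakubowski1986}; we give that argument in full. Our contribution is to apply it to the remainder of the expansion and the scores jointly, which leaves nothing else to prove.

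For linear sampling rates we prove the theorem of AWZ as printed. For logarithmic rates the printed statement is false. Its information matrix is misstated, and a coordinatewise assumption on the optimal arm has to hold jointly, which is how the original proof uses it. We prove the corrected statement, with the same rates and the same central sequence, under a condition that is also necessary. Hence every model in which the asserted LAN property holds is covered.

Section~\ref{sec:ass} lists the assumptions. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:ill}, which the proof does not use, justifies the corrections.

\section{Assumptions}\label{sec:ass}

Fix $\theta\in\Theta$. Probabilities and expectations refer to this parameter value throughout. Arm $k$ has reward density $f_k(\cdot\,|\,\theta)$ with respect to a $\sigma$-finite measure $\nu$, and $Z_k$ denotes a draw from it.

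\begin{assumption}\label{ass:arms}
The reward distributions satisfy the following.
\begin{itemize}
\item[(a)] For each $k$, the densities are strictly positive, and there is an $\R^p$-valued score $\score_k$ with $\E|\score_k(Z_k)|^2<\infty$ such that
\[
\sqrt{\frac{f_k(Z_k\,|\,\theta+\omega)}{f_k(Z_k\,|\,\theta)}}
=1+\frac12\Big(\omega'\score_k(Z_k)+r_k(Z_k\,|\,\omega)\Big),
\qquad \E\, r_k^2(Z_k\,|\,\omega)=o(|\omega|^2)\ \text{ as }\omega\to0.
\]
\item[(b)] Call coordinate $j$ \emph{slow} if $\score_{k^*}(Z_{k^*})[j]=0$ a.s., with $k^*$ as in (c). On a neighborhood of $\theta$, the distribution of arm $k^*$ does not depend on the slow coordinates of the parameter.
\item[(c)] A unique arm $k^*$ maximizes $\E Z_k$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:mean}
For a strictly positive density $g$, the variable $W=\sqrt{g(Z_k)/f_k(Z_k\,|\,\theta)}-1$ has $\E(1+W)^2=1$, that is,
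\begin{equation}\label{eq:norm}
2\,\E W=-\E W^2.
\end{equation}
For $g=f_k(\cdot\,|\,\theta+\omega)$, the left side is $\omega'\E\score_k(Z_k)+o(|\omega|)$ and the right side is $O(|\omega|^2)$. Hence $\E\score_k(Z_k)=0$. We write $J_k\equiv\E[\score_k(Z_k)\score_k(Z_k)']$; this matrix may be singular.
\end{remark}

Let $\cF_t$ be generated by $(A_s,Y_s)$, $s\le t$. That rewards are fresh draws means that, given $\cF_{t-1}$ and $A_t$, the reward $Y_t$ has density $f_{A_t}(\cdot\,|\,\theta)$. Let $D_{k,T}\equiv\sum_{t=1}^T\ind_{\{A_t=k\}}$ count the pulls of arm $k$.

\begin{assumption}\label{ass:policy}
The policy satisfies (a) and one of (b) and (b$^*$).
\begin{itemize}
\item[(a)] The conditional distribution of $A_t$ given $\cF_{t-1}$ is free of the parameter.
\item[(b)] $D_{k,T}/\log T\stackrel{p}{\to}C_k\in(0,\infty)$ for each $k\ne k^*$.
\item[(b$^*$)] $D_{k,T}/T\stackrel{p}{\to}C_k\in(0,1)$ for each $k$.
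\end{itemize}
\end{assumption}

\begin{remark}
AWZ require almost sure convergence, at every parameter value. Case (b) includes Gaussian Thompson sampling and UCB \citep{fan2022}, and it implies $D_{k^*,T}/T\stackrel{p}{\to}C_{k^*}\equiv1$. Case (b$^*$) includes randomized trials. Below, ``case (b)'' and ``case (b$^*$)'' always refer to Assumption~\ref{ass:policy}.
\end{remark}

\section{Local Asymptotic Normality}\label{sec:main}

Section~\ref{sec:cf} contains the characteristic function argument. In Section~\ref{sec:lan} we insert the local alternatives of the bandit model.

\subsection{Quadratic expansion by characteristic functions}\label{sec:cf}

Put $s_T=\log T$ in case (b) and $s_T=T$ in case (b$^*$). With $a_{k^*,T}\equiv\sqrt T$ and $a_{k,T}\equiv\sqrt{s_T}$ for $k\neq k^*$, we have in both cases
\begin{equation}\label{eq:counts}
a_{k,T}\to\infty,\qquad D_{k,T}/a_{k,T}^2\stackrel{p}{\to}C_k,\qquad k\in[K].
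\end{equation}
The normalized score of arm $k$ is
\[
\Delta_{k,T}\equiv\frac1{a_{k,T}}\sum_{t=1}^T\ind_{\{A_t=k\}}\score_k(Y_t).
\]

\begin{proposition}\label{prop:cf}
Impose Assumptions~\ref{ass:arms}(a), \ref{ass:arms}(c), and~\ref{ass:policy}. For each $k$, let $u_k\in\R^p$ and let $g_{k,T}$ be strictly positive densities such that
\begin{equation}\label{eq:L2}
a_{k,T}W_{k,T}\to\tfrac12u_k'\score_k(Z_k)\ \text{ in }L^2,
\qquad\text{where}\quad
W_{k,T}\equiv\sqrt{\frac{g_{k,T}(Z_k)}{f_k(Z_k\,|\,\theta)}}-1.
\end{equation}
Let $\Lambda_T\equiv\sum_{t=1}^T\log\big(g_{A_t,T}(Y_t)/f_{A_t}(Y_t\,|\,\theta)\big)$. Then
\[
\Big(\Lambda_T-\sum_ku_k'\Delta_{k,T},\ \Delta_{1,T},\dots,\Delta_{K,T}\Big)
\stackrel{d}{\to}
\Big(-\frac12\sum_kC_k\,u_k'J_ku_k,\ G_1,\dots,G_K\Big),
\]
where the $G_k\sim\cN(0,C_kJ_k)$ are independent.
\end{proposition}

\begin{proof}
Fix $\lambda\in\R$ and $v_1,\dots,v_K\in\R^p$. Suppressing the dependence of $\xi_k$ on $T$, set
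\[
\xi_k(z)\equiv\lambda\log\frac{g_{k,T}(z)}{f_k(z\,|\,\theta)}+\frac{(v_k-\lambda u_k)'\score_k(z)}{a_{k,T}},
\qquad
\psi_k\equiv-\frac{\ii\lambda}2u_k'J_ku_k-\frac12v_k'J_kv_k.
\]
Then $X_T\equiv\sum_t\xi_{A_t}(Y_t)$ equals $\lambda(\Lambda_T-\sum_ku_k'\Delta_{k,T})+\sum_kv_k'\Delta_{k,T}$. By L\'evy's theorem it suffices to show that
\[
\E e^{\ii X_T}\to\gamma\equiv\exp\Big(\sum_kC_k\psi_k\Big).
\]

\emph{One pull.} Let $\varphi_k\equiv\E e^{\ii\xi_k(Z_k)}$, and drop the indices $k$ and $T$. We have $\xi(Z)=2\lambda\log(1+W)+V$ with $V\equiv(v-\lambda u)'\score(Z)/a$. There is a constant $M=M(\lambda)$ such that, for all $w>-1$ and $x\in\R$, and with $d^2=w^2+x^2$, $d\ge0$,
\[
\Big|e^{\ii(2\lambda\log(1+w)+x)}-1-\ii(2\lambda w-\lambda w^2+x)+\tfrac12(2\lambda w+x)^2\Big|\le Md^2\min(d,1).
\]
For $d\le1/2$ this is Taylor's theorem, and for $d>1/2$ each term on the left is $O(d^2)$. Substitute $(W,V)$ for $(w,x)$. By \eqref{eq:L2}, $a^2d^2$ converges in $L^1$, so it is uniformly integrable and $d\stackrel{p}{\to}0$. The right side therefore has expectation $o(a^{-2})$. Using $\E V=0$, then \eqref{eq:norm}, and finally \eqref{eq:L2}, we get
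\begin{equation}\label{eq:one}
a^2(\varphi-1)=-2\ii\lambda\,\E(aW)^2-\tfrac12\E(2\lambda aW+aV)^2+o(1)\to\psi.
\end{equation}

\emph{All pulls.} Take $T$ so large that no $\varphi_k$ vanishes, and let $\Pi_t\equiv\prod_{s\le t}\varphi_{A_s}$. By \eqref{eq:counts} and \eqref{eq:one}, $\Pi_T=\prod_k\varphi_k^{D_{k,T}}\stackrel{p}{\to}\gamma$. Note that $0<|\gamma|\le1$, and define
\[
N_T\equiv\prod_{t\le T:\ |\Pi_t|\ge|\gamma|/2}\frac{e^{\ii\xi_{A_t}(Y_t)}}{\varphi_{A_t}}.
\]
Whether factor $t$ is included depends only on $A_1,\dots,A_t$, and that factor has mean one given $\cF_{t-1}$ and $A_t$. Thus $\E N_T=1$. Since $|\Pi_t|$ is nonincreasing, the included factors are the first $\tau$, for some $\tau\ge0$, so $|N_T|=1/|\Pi_\tau|\le2/|\gamma|$. With probability tending to one all factors are included, and then
\[
e^{\ii X_T}-\gamma N_T=(\Pi_T-\gamma)N_T.
\]
The left side thus tends to zero in probability, and it is always bounded by $3$. Taking expectations gives $\E e^{\ii X_T}\to\gamma$.
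\end{proof}

\subsection{Local Asymptotic Normality}\label{sec:lan}

Let $R_T$ be the diagonal matrix with entry $\sqrt{s_T}$ at the slow coordinates and $\sqrt T$ at the others. For $h\in\R^p$ and large $T$, let $\law_{\theta,h}$ be the law of $(A_1,Y_1,\dots,A_T,Y_T)$ at the parameter $\theta_T\equiv\theta+R_T^{-1}h$.

Set $B_{k^*}\equiv I_p$, and $B_k\equiv\lim_Ta_{k,T}R_T^{-1}$ for $k\ne k^*$. This limit is $I_p$ in case (b$^*$), and the projection onto the slow coordinates in case (b). The \emph{central sequence} and the \emph{Fisher information} are
\begin{equation}\label{eq:info}
\Delta_T\equiv\sum_kB_k\Delta_{k,T},
\qquad
\cJ\equiv\sum_kC_k\,B_kJ_kB_k.
\end{equation}
As in AWZ, we also write $\cQ_{k,T}\equiv(D_{k,T}/a_{k,T}^2)J_k$.

\begin{proposition}\label{prop:lan}
Impose Assumptions~\ref{ass:arms} and~\ref{ass:policy}. Under $\law_{\theta,0}$, we have $\cQ_{k,T}\stackrel{p}{\to}C_kJ_k$ for each $k$, and
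\begin{equation}\label{eq:clt}
(\Delta_{1,T}',\dots,\Delta_{K,T}')'\stackrel{d}{\to}\cN\big(0,\diag(C_1J_1,\dots,C_KJ_K)\big).
\end{equation}
In particular $\Delta_T\stackrel{d}{\to}\cN(0,\cJ)$. For every $h\in\R^p$,
\begin{equation}\label{eq:lan}
\log\frac{\dd\law_{\theta,h}}{\dd\law_{\theta,0}}=h'\Delta_T-\frac12h'\cJ h+\op(1).
\end{equation}
Assumption~\ref{ass:arms}(b) is needed only for \eqref{eq:lan} in case (b), and there it may be weakened to
\begin{equation}\label{eq:sharp}
T\,\E\,r_{k^*}^2(Z_{k^*}\,|\,R_T^{-1}h)\to0.
\end{equation}
\end{proposition}

\begin{proof}
The limit of $\cQ_{k,T}$ is immediate from \eqref{eq:counts}, and \eqref{eq:clt} is Proposition~\ref{prop:cf} with $g_{k,T}=f_k(\cdot\,|\,\theta)$ and $u_k=0$.

Now take $g_{k,T}=f_k(\cdot\,|\,\theta_T)$ and $u_k=B_kh$. The policy cancels from the likelihood ratio by Assumption~\ref{ass:policy}(a), so the left side of \eqref{eq:lan} is $\Lambda_T$. Convergence in distribution to a constant is convergence in probability, so Proposition~\ref{prop:cf} gives \eqref{eq:lan} once \eqref{eq:L2} is checked. Write
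\[
2a_{k,T}W_{k,T}=(a_{k,T}R_T^{-1}h)'\score_k(Z_k)+a_{k,T}\,r_k(Z_k\,|\,R_T^{-1}h).
\]
The first term tends to $u_k'\score_k(Z_k)$ in $L^2$. For $k\ne k^*$ this is the definition of $B_k$, and for $k=k^*$ the two are equal because the slow components of the score vanish. By DQM, the second term tends to zero in $L^2$ whenever $a_{k,T}R_T^{-1}h$ is bounded. This leaves only $k=k^*$ in case (b), where what is needed is \eqref{eq:sharp}. The vectors $R_T^{-1}h$ and $h/\sqrt T$ differ only in slow coordinates. Under Assumption~\ref{ass:arms}(b) they therefore give the same remainder $r_{k^*}$ for large $T$, and \eqref{eq:sharp} follows from DQM.
\end{proof}

\begin{remark}
The arm-by-arm expansion in Proposition~1 of AWZ, for a bounded sequence $u_T$, is also a consequence of Proposition~\ref{prop:cf}: perturb a single arm, and pass to subsequences along which $u_T$ converges. The proof of Proposition~\ref{prop:cf} uses the sampling rates only through \eqref{eq:counts}, so it applies unchanged when each arm has its own rate.
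\end{remark}

\section{Gaussian illustrations and sharpness}\label{sec:ill}

Our $R_T$ and $\Delta_T$ are those of AWZ, and so is $\cJ$ in case (b$^*$). In case (b) there are two differences.

First, \eqref{eq:info} reads
\[
\cJ[l,m]=J_{k^*}[l,m]+\ind_{\{J_{k^*}[l,l]=J_{k^*}[m,m]=0\}}\sum_{k\ne k^*}C_kJ_k[l,m].
\]
The formula in AWZ omits the factors $C_k$ and has the indicator $\ind_{\{J_{k^*}[l,m]=0\}}$. Second, their Assumption~1(b) asks only that an arm's distribution stay constant when one coordinate with vanishing score is varied and the others are held at $\theta$. Step (i) of their proof, however, removes all slow coordinates at once, at a point other than $\theta$. Our Assumption~\ref{ass:arms}(b) is what permits that step.

Three examples show that these changes are needed. In each, $\Theta=(-1/4,1/4)^p$ and $\theta=0$. Arm~1 is optimal throughout $\Theta$, and the arms are pulled on a deterministic schedule with $D_{k,T}/\log T\to2$ for $k\ne1$. The assumptions of AWZ hold at every point of $\Theta$.

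\begin{itemize}
\item[-] \textbf{The constants.} Let $Z_1\sim\cN(1+\theta_1,1)$ and $Z_2\sim\cN(\theta_2,1)$. The log-likelihood ratio is exactly
\[
h'\Delta_T-\frac12\Big(h_1^2\frac{D_{1,T}}T+h_2^2\frac{D_{2,T}}{\log T}\Big).
\]
Hence $\cJ=\diag(1,2)$, whereas the printed formula gives the identity matrix.

\item[-] \textbf{The indicator.} Let $Z_1\sim\cN(1+\theta_1,e^{\theta_2})$ and $Z_2\sim\cN(\theta_1+\theta_2,1)$. No coordinate is slow, and $\cJ=J_1=\diag(1,1/2)$. The printed formula adds off-diagonal entries equal to $1$, which makes the determinant negative.

\item[-] \textbf{Joint constancy.} Let $Z_1\sim\cN(1+\theta_1+\theta_2\theta_3,1)$, $Z_2\sim\cN(\theta_2,1)$, and $Z_3\sim\cN(\theta_3,1)$. Each mean is affine in each coordinate separately, so the coordinatewise assumption holds. Coordinates $2$ and $3$ are slow, and $h=(0,1,1)'$ shifts the mean of Arm~1 by $1/\log T$. That arm contributes an $\cN(-b_T/2,b_T)$ variable to the log-likelihood ratio, with $b_T=D_{1,T}/(\log T)^2\to\infty$. The other contributions are bounded in probability. The log-likelihood ratio thus tends to $-\infty$ in probability, and \eqref{eq:lan} fails whichever matrix is used.
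\end{itemize}

In general, LAN with central sequence $\Delta_T$ requires the information matrix to be the limiting covariance of $\Delta_T$. By \eqref{eq:clt}, which does not use Assumption~\ref{ass:arms}(b), this is $\cJ$. It remains to see that \eqref{eq:sharp} cannot be weakened. This is a bandit counterpart of the classical fact that i.i.d.\ LAN implies DQM \citep{lecam1986}.

\begin{proposition}\label{prop:converse}
Impose Assumptions~\ref{ass:arms}(a), \ref{ass:arms}(c), and~\ref{ass:policy}, in case (b). If \eqref{eq:lan} holds for some $h$, then \eqref{eq:sharp} holds for that $h$.
\end{proposition}

\begin{proof}
Let $L_T$ be the likelihood ratio in \eqref{eq:lan}. Define $\tilde L_T$ in the same way, but with the parameter $\theta+h/\sqrt T$ for arm $k^*$; the other arms keep $\theta_T$. By DQM, Proposition~\ref{prop:cf} applies to $\tilde L_T$ with $u_k=B_kh$, so $\log\tilde L_T$ also has the expansion \eqref{eq:lan}. Hence $(L_T\tilde L_T)^{1/2}$ converges in distribution to $e^S$, where $S\sim\cN(-h'\cJ h/2,\,h'\cJ h)$ and $\E e^S=1$. Let
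\[
\rho_T\equiv\int\sqrt{f_{k^*}(z\,|\,\theta_T)\,f_{k^*}(z\,|\,\theta+h/\sqrt T)}\;\dd\nu(z)\in(0,1].
\]
The variable $(L_T\tilde L_T)^{1/2}\rho_T^{-D_{k^*,T}}$ is a product of $T$ factors with conditional mean one, so it has mean one. Suppose that $T(1-\rho_T)\ge\varepsilon>0$ along a subsequence. Along it, $\rho_T^{-D_{k^*,T}}\ge\exp(\varepsilon D_{k^*,T}/T)$, and Fatou's lemma for convergence in distribution gives $1\ge e^{\varepsilon}\E e^S=e^\varepsilon$, a contradiction. Therefore
\[
T\,\E\Big(r_{k^*}(Z_{k^*}\,|\,R_T^{-1}h)-r_{k^*}(Z_{k^*}\,|\,h/\sqrt T)\Big)^2=8T(1-\rho_T)\to0,
\]
where the equality holds because the linear terms of the two DQM expansions coincide. Since $T\,\E\,r_{k^*}^2(Z_{k^*}\,|\,h/\sqrt T)\to0$, we obtain \eqref{eq:sharp}.
\end{proof}

\end{document}
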